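# Donor imputation under single index models without estimating the index

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Nearest neighbour imputation can avoid the curse of dimensionality under a single index model, but each survey item then needs its own estimated index and its own donors. We determine what can be achieved when donors are chosen blindly, without looking at any outcome. Suppose that the $n$ sampled covariate vectors lie in the ball of radius $\sqrt d$ in $\mathbb R^d$, no survey weight is disproportionately large, and units respond independently and ignorably with unknown probabilities bounded away from zero. For $2\le d\le\log n$, one blind choice of donors controls the bias under all single index models with a 1-Lipschitz link. The largest bias has mean square of order at most $n^{-1}(n^{-1/d}+n^{-2/d}\log d)$, with a constant free of $d$. This order is minimax among blind donor rules with bounded mean squared donor load. With equal weights, the minimax mean squared error of blind imputation is $O(1/n)$ when $d\le(2-\epsilon)\log n/\log\log\log n$, and is not when $d\ge(2+\epsilon)\log n/\log\log\log n$. The negative result also covers blind linear weighting. For fixed $d$, equal weights and i.i.d. units, the imputed mean is asymptotically normal with an explicit variance. So are quantiles, if the conditional distribution function also has single index form.

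**KEYWORDS** Asymptotic normality; curse of dimensionality; discrepancy; hot deck; minimax rate; quantiles

## 1. Introduction

A sample $\mathcal S$ of size $n$ is drawn from a population of $N$ units. Each sampled unit has a survey weight $w_i$ and an observed covariate vector $x_i\in\mathbb R^d$. An item $y_i$ is recorded on the set $\mathcal R$ of respondents and is missing on $\bar{\mathcal R}=\mathcal S\setminus\mathcal R$. Donor imputation fills each missing $y_j$ with the value of a respondent $l(j)$. In nearest neighbour imputation (NNI), the donor is the respondent with the closest covariate.

The theory of NNI for a scalar covariate was developed by Chen and Shao (2000) and Shao and Wang (2008). In dimension $d$, nearest neighbours are at distance of order $n^{-1/d}$, and the resulting bias can dominate the standard error (Abadie & Imbens, 2006). Shao and Wang (2019) therefore proposed to estimate a single index from the respondents and to match on it. Predictive mean matching works similarly (Yang & Kim, 2017). We use the following version of the single index model, stated for one imputation class.

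**(A1)** $E(y_i\mid x_i)=\mu(\beta'x_i)$, where $\beta$ is an unknown unit vector and $\mu$ is an unknown function with Lipschitz constant at most $L$. The variance $\sigma^2(x_i)=\operatorname{var}(y_i\mid x_i)$ is at most $\bar\sigma^2$.

Matching on an estimated index gives up two properties of ordinary NNI. First, different items have different indices, so they no longer share donors. Second, (A1) concerns only the mean, so the imputed distribution can be wrong even when $\beta$ is known. For example, let $x=(x_{(1)},x_{(2)})$ be uniform on $[-1,1]^2$, let $y=x_{(1)}+x_{(2)}\varepsilon$ with independent noise $\varepsilon$, and let the response probability increase with $|x_{(2)}|$. Matching on $x_{(1)}$ then overstates $E(y^2)$.

This raises the question of whether the index has to be estimated at all. Call a rule *blind* if it uses only the covariates, weights, response indicators and possibly independent random numbers. A blind rule serves every item with the same response pattern. We find the exact order of the smallest worst-case bias of blind donor imputation under (A1), and the dimension at which root-$n$ accuracy is lost. The response probability need not be modelled or smooth, and the covariates need no density or linearity condition.

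The closest earlier work is on balancing.

- Balanced imputation controls finitely many prescribed totals (Chauvet, Deville, & Haziza, 2011; Hasler & Tillé, 2016).
- Wang and Zubizarreta (2023) obtain efficiency for matching that balances a growing basis, under approximation conditions.
- Minimising a worst-case bias plus a variance penalty, as we do, is the principle of Kallus (2020) and Hirshberg, Maleki, and Zubizarreta (2019).
- Hirshberg and Wager (2021) show that real-valued weights can balance a Donsker class to $o_p(n^{-1/2})$. Thus, for fixed $d$ and unrestricted weights, negligible bias is in substance known.

What is added here is attainment by actual donors, the exact rate with its dependence on $d$, and lower bounds over blind rules. For fixed $d$, our exponent agrees with that of half-space discrepancy (Alexander, 1990; Matoušek, 1995). In that problem one chooses the sign of every point, whereas nonresponse imposes the signs. Smirnov and Vershynin (2025) study a related problem for boxes and two samples from one distribution.

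Section 2 contains the method, the theorems and their proofs. Section 3 compares limiting variances and notes some limitations.

## 2. Method and theory

Put $\omega_i=nw_i/N$, and let $a_i$ be the response indicator. The full-response and imputed estimators of the population total $Y$ are
$$\hat Y=\sum_{i\in\mathcal S}w_iy_i,\qquad \hat Y_I=\sum_{i\in\mathcal R}w_iy_i+\sum_{j\in\bar{\mathcal R}}w_jy_{l(j)}.$$
The *load* of respondent $i$ is $k_i=\sum_{j:l(j)=i}\omega_j$. Set $r_i=k_i$ on $\mathcal R$ and $r_i=-\omega_i$ on $\bar{\mathcal R}$. Then $\sum_ir_i=0$ and
$$(\hat Y_I-\hat Y)/N=n^{-1}\sum_{i\in\mathcal S}r_iy_i.\tag{1}$$
On the exponentially unlikely event that nobody responds, we set $r=0$ and count all errors as zero.

Let $\mathbb B=\{x:|x|^2\le d\}$, and let $\mathcal F$ be the class of functions $\mu(\beta'x)$ on $\mathbb B$ with $|\beta|=1$, $\mu$ 1-Lipschitz and $|\mu(0)|\le\sqrt d$. Define
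$$\|r\|_{\mathcal F}=\sup_{f\in\mathcal F}\Big|\sum_ir_if(x_i)\Big|,\qquad \Delta=\|r\|_{\mathcal F}/n.$$
Since constants cancel in (1), every item satisfying (A1) has conditional bias at most $L\Delta$.

Given a cap $\Lambda$ and $\alpha\in[0,1]$, we choose the donors to minimise
$$n\Delta^2+\frac{\alpha}{n}\sum_{i\in\mathcal R}(\omega_i+k_i)^2\quad\text{subject to}\quad\max_ik_i\le\Lambda.\tag{2}$$
Ties are broken blindly, and the cap is dropped if no assignment meets it.

This rule is a relative of NNI. With equal weights and fixed $\beta$, the supremum over $\mu$ is the total distance along $\beta$ between recipients and chosen donors, after they are optimally re-paired. Single-index NNI minimises that distance for one direction. The quantity $\Delta$ is its maximum over all directions, a max-sliced Wasserstein distance.

We impose two further conditions.

**(A2)** For all $i\in\mathcal S$, $x_i\in\mathbb B$ and $0<\omega_i\le\bar\omega$.

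**(A3)** Given the sample, weights and covariates, all the $y_i$ and $a_i$ are independent, the law of $y_i$ depends only on $x_i$, and $p_i=P(a_i=1)\ge p_0>0$.

Condition (A2) admits any covariates scaled to $[-1,1]$, including categorical ones. Its bound on the weights is the usual one. Condition (A3) says that sampling and nonresponse are ignorable. The rate is expressed through
$$\rho=\rho(n,d)=n^{-1/d}+n^{-2/d}\log d.$$

**Theorem 1.** *Assume (A2)–(A3), $2\le d\le\log n$ and $\Lambda\ge6\bar\omega/p_0$. Conditionally on the sample, weights and covariates, rule (2) satisfies*
$$E(n\Delta^2)\le C(\rho+\alpha),\qquad E\sum_ik_i^2\le Cn,$$
*where $C$ depends only on $(p_0,\bar\omega,\Lambda)$. For every item satisfying (A1),*
$$nE\{(\hat Y_I-\hat Y)/N\}^2\le C\{L^2(\rho+\alpha)+\bar\sigma^2\}.$$
*Suppose also that $\rho+\alpha\to0$ with the other constants fixed, that the conditional third absolute central moments of the $y_i$ are uniformly bounded, and that $v_n=n^{-1}\sum_ir_i^2\sigma^2(x_i)$ is bounded away from zero in probability. Then*
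$$\sqrt{n/v_n}\,(\hat Y_I-\hat Y)/N\to_dN(0,1).$$

For the lower bounds, take $\omega_i=1$ and i.i.d. triples $(x_i,y_i,a_i)$. Let $\mathcal M_d$ be the set of their laws satisfying (A1)–(A3) with $L=\bar\sigma=1$ and $p_0=1/4$.

**Theorem 2.**

(i) *For each $B$ there are $c>0$ and $n_*$, depending only on $B$, with the following property. If $n\ge n_*$ and $2\le d\le\log n$, every blind donor rule with $E\sum_ik_i^2\le Bn$ throughout $\mathcal M_d$ has*
$$\sup_{\mathcal M_d}E(n\Delta^2)\ge c\rho.$$

(ii) *There are absolute constants $c>0$ and $n_*$ such that, for $n\ge n_*$ and $2\le d_0\le\min(d,\log n)$, every blind rule has*
$$\sup_{\mathcal M_d}nE\{(\hat Y_I-\hat Y)/N\}^2\ge c(1+n^{-2/d_0}\log d_0).$$
*This holds even if the $k_i$ in (1) may be arbitrary real numbers with sum $|\bar{\mathcal R}|$. It also holds if the supremum is restricted to uniform covariates on $[-1,1]^d$, links with $|\mu|\le1$, and standard normal errors.*

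Part (i) shows that (2) with $\alpha=0$ has bias of optimal order. Part (ii) applies also to calibration and normalised propensity weighting, as long as the weights are computed without outcomes.

**Corollary.** *Let $R(n,d)$ be the infimum, over blind donor rules, of the supremum in Theorem 2(ii). For large $n$ and $2\le d\le\log n$,*
$$R(n,d)\asymp1+n^{-2/d}\log d$$
*with absolute constants. Let $d^*=2\log n/\log\log\log n$ and fix $\epsilon\in(0,1)$. Then $R(n,d)$ stays bounded if $2\le d\le(1-\epsilon)d^*$, and tends to infinity if $d\ge(1+\epsilon)d^*$.*

The last theorem concerns a fixed superpopulation. Write $p(x)$ for the response probability and $\gamma(x)$ for the fractional part of $1/p(x)$, and put
$$v(x)=1/p(x)+p(x)\gamma(x)\{1-\gamma(x)\}.$$
Let $F$ be the distribution function of $y$, and $\hat F_I$ that of the $n$ observed and imputed values.

**Theorem 3.** *Let $d\ge2$ be fixed, $\omega_i=1$, and the triples be i.i.d. from a fixed law satisfying (A2)–(A3). Use (2) with $\alpha=\sqrt\rho$ and a fixed $\Lambda\ge6/p_0$.*

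(i) *For every item, whether or not (A1) holds, $\hat F_I(t)\to_pF(t)$ for each $t$.*

(ii) *Under (A1),*
$$\sqrt n\{\hat Y_I/N-E(y)\}\to_dN(0,V),\qquad V=\operatorname{var}\{E(y\mid x)\}+E\{v(x)\sigma^2(x)\}.$$

(iii) *Let $F(t_0)=u$ and $F'(t_0)>0$. Suppose the indicators $I(y\le t)$ satisfy (A1) with a common $L$ for $t$ near $t_0$; their indices may depend on $t$. Then*
$$\sqrt n\{\hat F_I^{-1}(u)-t_0\}\to_dN\{0,V_0/F'(t_0)^2\},$$
*where $V_0$ is $V$ for the item $I(y\le t_0)$.*

(iv) *Under (A1), every blind donor rule with bounded loads and $\Delta\to_p0$ has*
$$n^{-1}\sum_{i\in\mathcal R}(1+k_i)^2\sigma^2(x_i)\ge E\{v(x)\sigma^2(x)\}+o_p(1).$$
*Hence no such rule has a smaller limiting noise variance than that in (ii).*

If the population units are i.i.d. and $n/N\to0$, then $Y/N$ may replace $E(y)$ in (ii). The proof of (ii) also covers finite sums of single index functions. Several items with different indices are therefore jointly asymptotically normal.

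The proof of Theorem 1 uses four lemmas. Lemmas 1 and 2 show that fractional loads can be rounded at small cost. Lemmas 3 and 4 deduce from this that good fractional loads exist. Throughout the lemmas, $2\le d\le\log n$ and $\Psi=(n\rho)^{1/2}$. Constants are absolute unless stated otherwise. Since $n\ge e^d$,
$$\Psi n^{-1/6}\ge n^{1/3-1/(2d)}\ge e^{d/3-1/2}.\tag{3}$$

**Lemma 1.** *For each integer $M\ge e^{d/2}$ there is a linear space of dimension at most $M$ that approximates every $f\in\mathcal F$ uniformly on $\mathbb B$ within $Cd^{-1/2}M^{-1/d}$.*

**Proof.** By Jackson's theorem, a 1-Lipschitz function on an interval of length $\ell$ is within $C\ell/(q+1)$ of a polynomial of degree at most $q$.

Suppose $M\ge36^d$, and partition $\mathbb R^d$ into cubes of side $h=36M^{-1/d}\le1$. The cubes meeting $\mathbb B$ lie in $2\mathbb B$, whose volume is at most $9^d$, so there are at most $(9/h)^d$ of them. Piecewise polynomials of degree at most $d$ on these cubes form a space of dimension at most $(9/h)^d\binom{2d}{d}\le M$. On each cube, $\beta'x$ ranges over an interval of length at most $h\sqrt d$. The error is therefore at most $Ch/\sqrt d$.

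If $M<36^d$, use all polynomials of degree at most $q=\lfloor d/10\rfloor$. Their dimension is $\binom{d+q}{q}\le(11e)^{d/10}\le e^{d/2}$. The error is at most $C/\sqrt d$, which suffices because $M^{1/d}<36$. ■

The next proof uses the walk of Lovett and Meka (2015), which resembles the flight phase of the cube method (Deville & Tillé, 2004).

**Lemma 2.** *Let $1\le m\le n$. Let each of $u_1,\dots,u_m$ be a functional $f\mapsto cf(x)-c^*f(x^*)$, with its own $c,c^*\in[0,1]$ and $x,x^*\in\mathbb B$. For any $z\in[0,1]^m$ and $b\in\mathbb R^m$, there is $\hat z\in\{0,1\}^m$ such that*
$$\sup_{f\in\mathcal F}\Big|\sum_j(\hat z_j-z_j)u_j(f)\Big|\le C\Psi(m/n)^{1/6},\qquad |b'(\hat z-z)|\le8\max_j|b_j|.$$

**Proof.** Discard the coordinates that are already integers, and suppose $m\ge8$ remain. We show that half of them can be made integers, keeping $b'z$ fixed, at cost $C\Psi(m/n)^{1/6}$. Repeating this step gives a geometric series. The last seven or fewer coordinates are rounded arbitrarily at cost $C\sqrt d$, which (3) absorbs.

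Put $M=\lfloor m/8\rfloor$. If $M\ge e^{d/2}$, let $\mathcal V$ be the space of Lemma 1; otherwise let $\mathcal V=\{0\}$. Let $\delta\le2\sqrt d$ bound the error of approximating $\mathcal F$ by $\mathcal V$. Write $u(f)=(u_j(f))_j$. The span $W$ of $b$ and $u(\mathcal V)$ has dimension at most $M+1\le m/4$.

Start a standard Brownian motion at $z$, moving in the directions of $W^\perp$. When a coordinate reaches 0 or 1, freeze it and continue in the directions of $W^\perp$ that preserve all frozen coordinates. Stop at the time $\tau$ when at least half are frozen, or at time 8 if that comes first. Let $X$ be the displacement.

Before $\tau$, the motion has at least $m/4$ dimensions, so $m\ge E|X|^2\ge mE(\tau)/4$. Hence half the coordinates are frozen with probability at least $1/2$. Also $E\exp(t'X)\le\exp(4|\Pi t|^2)$ for every $t\in\mathbb R^m$, where $\Pi$ projects onto $W^\perp$.

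We have $|\Pi u(f)|\le2\delta\sqrt m$ and $|\Pi u(f-g)|\le2\sqrt m\|f-g\|_\infty$. Covering the links and the directions separately shows that the logarithm of the uniform $t$-covering number of $\mathcal F$ is at most
$$H(t)=C\sqrt d/t+d\log(C\sqrt d/t),\qquad 0<t\le2\sqrt d.$$
Dudley's inequality bounds the expected supremum of a process with sub-Gaussian increments by a constant times its entropy integral (Vershynin, 2018, Section 8.1). It gives
$$E\sup_f|u(f)'X|\le C\sqrt m\int_0^\delta\sqrt{H(t)}\,dt\le C\sqrt m\,\big\{\delta\sqrt d+\delta^2d\log(C\sqrt d/\delta)\big\}^{1/2}.\tag{4}$$

If $M\ge e^{d/2}$, then $\delta\le Cd^{-1/2}m^{-1/d}$. Since $\log m^{1/d}\le m^{1/d}$, (4) is at most $C\{m\rho(m,d)\}^{1/2}$. This is at most $C\Psi(m/n)^{1/6}$. For $d\ge3$, compare term by term; for $d=2$, use $m\rho(m,2)\le2\sqrt m$.

If $M<e^{d/2}$, then $m\le16e^{d/2}$, and (4) is at most $Cd\sqrt m\le Ce^{d/3}m^{1/6}$. Now (3) gives the same bound.

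In either case, some outcome freezes half the coordinates at a cost of at most twice this bound. ■

Label the sampled units $1,\dots,n$, and let $\mathcal G$ be the closed convex hull of $\{(f(x_i))_{i\le n}:f\in\mathcal F\}$. This is a symmetric subset of $[-2\sqrt d,2\sqrt d]^n$, and $\|r\|_{\mathcal F}=\max_{g\in\mathcal G}r'g$. The halving argument below is that of Alon, Hanneke, Holzman, and Moran (2021).

**Lemma 3.** *Let $t<t^*$ and $\zeta=\Psi/\{n(t^*-t)\}$. There is a family $\mathcal U$ of subsets of $\{1,\dots,n\}$, determined by the covariates, with $\log|\mathcal U|\le Cn\min(1,\zeta^{11/10})$, such that every $g\in\mathcal G$ has a $U\in\mathcal U$ satisfying*
$$\{i:g_i\ge t^*\}\subset U\subset\{i:g_i>t\}.$$

**Proof.** If $\zeta>1$, take all subsets. Assume $\zeta\le1$. Call $g_i$ *high* if $g_i\ge t^*$ and *low* if $g_i\le t$. Say that $\mathcal H\subset\mathcal G$ *shatters* a set if its members realise every pattern of highs and lows on that set.

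Suppose $\mathcal G$ shatters a set of size $m$. Lemma 2 with $z_j=1/2$ gives signs $\chi$ on that set with $\|\chi\|_{\mathcal F}\le C\Psi(m/n)^{1/6}$. If $g$ and $g^*$ realise $\chi$ and $-\chi$, then
$$m(t^*-t)\le\chi'(g-g^*)\le2\|\chi\|_{\mathcal F}.$$
Thus $m\le Cn\zeta^{6/5}$.

Let $\nu_i(\mathcal H)$ count the subsets of $\{i,\dots,n\}$ shattered by $\mathcal H$. Let $\mathcal H^+$ and $\mathcal H^-$ consist of the members that are high and low at $i$. A subset of $\{i+1,\dots,n\}$ shattered by both remains shattered by $\mathcal H$ when $i$ is added. Hence
$$\nu_{i+1}(\mathcal H^+)+\nu_{i+1}(\mathcal H^-)\le\nu_i(\mathcal H).$$

Given $g$, start with $\mathcal H=\mathcal G$ and visit $i=1,\dots,n$. Guess high if $\nu_{i+1}(\mathcal H^+)\ge\nu_{i+1}(\mathcal H^-)$, and low otherwise. If $g_i$ is of the opposite type, correct the guess and replace $\mathcal H$ by the corresponding subclass. Otherwise keep the guess and $\mathcal H$. Let $U$ be the set of final high guesses. It satisfies the required inclusions, and it is determined by the positions of the corrections.

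Each correction at least halves the count. The count stays positive because $g\in\mathcal H$, so that the empty set is shattered. There are therefore at most $\log_2\nu_1(\mathcal G)$ corrections. Apply the bound
$$\log\sum_{j\le sn}\binom nj\le Cns^{24/25},\qquad s>0,$$
first to $\nu_1(\mathcal G)$ and then to the possible sets of corrections. The result follows since $(6/5)(24/25)^2>11/10$. ■

**Lemma 4.** *Assume (A2)–(A3) with $\bar\omega=1$. Put $o_i=(1-p_i)/p_i$ and fix $0<\eta\le1/2$. There are real loads $k_i^0$, $i\in\mathcal R$, with $|k_i^0-\omega_io_i|\le\eta\omega_io_i$, whose vector $r^0$ satisfies*
$$E\|r^0\|_{\mathcal F}^2\le C(\eta,p_0)\Psi^2.$$

**Proof.** By the minimax theorem for bilinear forms on compact convex sets, the smallest attainable norm is
$$\max_{g\in\mathcal G}\sum_i\omega_i\Big[\{1-a_i-(1+\eta)a_io_i\}g_i^++\{(1-\eta)a_io_i-(1-a_i)\}g_i^-\Big].$$
The set $\mathcal G$ is symmetric and $1-\eta\le(1+\eta)^{-1}$. It therefore suffices to bound
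$$Z=\max_{g\in\mathcal G}\sum_i\{X_i-(1+\eta)X_i^*\}g_i^+,$$
where $(X_i,X_i^*)$ consists of $\omega_i(1-a_i)$ and $\omega_ia_io_i$, in either order. These pairs are independent across $i$. Their entries lie in $[0,1/p_0]$ and have equal means.

Put $q=(1+\eta)^{1/3}$ and $t_j=q^j$. Let $j$ range over all integers with $t_j\le2\sqrt d$, and let $\mathcal U_j$ be the family of Lemma 3 for $(t_{j-1},t_j)$. For $g\in\mathcal G$, take the corresponding sets $U_j$ and define
$$\hat g_i=\sum_j(t_{j+1}-t_j)I(i\in U_j).$$
The inclusions in Lemma 3 give $g_i^+\le\hat g_i\le q^2g_i^+$. Consequently
$$0\le Z\le(q-1)\sum_jt_jZ_j,\qquad Z_j=\max_{U\in\mathcal U_j}\Big\{\sum_{i\in U}(X_i-qX_i^*)\Big\}^+.$$

The variable $X_i-qX_i^*$ is bounded by $2/p_0$ in absolute value. Its mean is $-(q-1)EX_i$, and its second moment is at most $(1+q^2)EX_i/p_0$. Thus $E\exp\{c(X_i-qX_i^*)\}\le1$ for some $c=c(\eta,p_0)>0$. A union bound gives $P(Z_j>z)\le|\mathcal U_j|e^{-cz}$, so $(EZ_j^2)^{1/2}\le C(1+\log|\mathcal U_j|)$. By Minkowski's inequality,
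$$(EZ^2)^{1/2}\le C\sum_jt_j\Big[1+n\min\Big\{1,\Big(\frac{\Psi}{nt_j}\Big)^{11/10}\Big\}\Big]\le C(\sqrt d+\Psi).$$
The last step sums geometric series on both sides of $t_j=\Psi/n$. Finally, $\sqrt d\le C\Psi$ by (3). ■

**Proof of Theorem 1.** By rescaling, assume $\bar\omega=1$. The event $|\mathcal R|<p_0n/2$ has probability at most $e^{-p_0n/8}$. Every assignment has $n\Delta^2\le Cdn$ and $\sum k_i^2\le n^2$, so this event contributes negligibly. Off this event, we construct one good assignment. It may depend on the unknown $p_i$, since it is used only for comparison with the minimiser of (2).

First take $k^0$ from Lemma 4, and round its fractional parts by Lemma 2. This gives integer loads $k^1$ with
$$\|r^1\|_{\mathcal F}\le\|r^0\|_{\mathcal F}+C\Psi.$$
Let $T=\sum_{\bar{\mathcal R}}\omega_j$. Because $\mathcal F$ contains the constant $\sqrt d$, we have $\sqrt d\,|\sum k_i^1-T|\le\|r^1\|_{\mathcal F}$. If $\sum k_i^1<T$, spread $\lceil T-\sum k_i^1\rceil$ extra units of load evenly over the respondents. Each receives at most $\lceil2/p_0\rceil$.

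Next, lay intervals of lengths $\omega_j$, $j\in\bar{\mathcal R}$, end to end from 0. Do the same with the integer loads. The overlaps assign every recipient fractionally to donors. The resulting loads differ from $k^1$ by at most $|\sum k_i^1-T|+2$ in $\ell_1$ norm. This increases the $\mathcal F$-norm by at most $2\|r^1\|_{\mathcal F}+4\sqrt d$.

Since $\omega_j\le1$, each recipient is split between at most two donors. Each donor meets at most two split recipients. For a recipient $j$ split between $i$ and $i^*$, put $u_j(f)=\omega_j\{f(x_i)-f(x_{i^*})\}$. Lemma 2 then gives each split recipient one donor, at a total cost of at most $C\Psi$.

The final loads are at most $3.5/p_0+2.5\le\Lambda$, and the final norm is at most $C(\|r^0\|_{\mathcal F}+\Psi)$. With $\eta=1/2$, the expected value of criterion (2) for this assignment is at most $C(\rho+\alpha)$. This proves the bound on $\Delta$, and the cap gives the bound on the loads.

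Now write $\varepsilon_i=y_i-\mu(\beta'x_i)$. Expression (1) is $n^{-1}\sum r_i\varepsilon_i$ plus a term bounded by $L\Delta$. The rule is blind, so given all its inputs the $\varepsilon_i$ are independent and centred. The mean squared error bound follows. Under the additional conditions, $\sqrt n\Delta\to_p0$ and the $r_i$ are bounded with probability tending to one. Lyapunov's theorem, applied conditionally, gives normality. ■

**Proof of Theorem 2.** Put $s_i=2a_i-1$. We use two constructions, one for each term of $\rho$. Each produces an average of single index functions whose sign at $x_i$ tends to be $s_i$. In both, $A=C_1n^{1/d}$ for a large constant $C_1$.

*Step 1: an unknown direction.* We correlate the regression with the response probability, in the spirit of Robins and Ritov (1997). The second moment calculation is similar to those for spiked tensors (Perry, Wein, & Bandeira, 2020).

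Assume $2\le d\le\log n$, and let $x$ be uniform on $[-1,1]^d$. Draw
$$h(x)=\cos(\xi'x+\phi),$$
with $\xi$ uniform on $[-A,A]^d$ and $\phi$ independently uniform on $[0,2\pi]$. Put $\lambda=(d\log d)/4$ and $\theta=(\lambda/n)^{1/2}$, so that $\theta\le1/2$ for large $n$. Set
$$p(x)=\frac{1+\theta h(x)}2,\qquad y=\frac{h(x)}{A\sqrt d}+\varepsilon,$$
where $\varepsilon$ is standard normal and independent of $(x,a)$. Since $|\xi|\le A\sqrt d$, each such law is in $\mathcal M_d$.

Let $P_0$ be the law under which the $s_i$ are fair signs, independent of the covariates. The likelihood ratio of the covariates and signs is $Q_h=\prod_i\{1+\theta s_ih(x_i)\}$. Let $Q_h^{(i)}$ omit factor $i$, and let $E_h$ average over $h$. With $\tilde h=2h^2-1=\cos(2\xi'x+2\phi)$, define
$$Q=E_hQ_h,\qquad b_i=E_h\{Q_h^{(i)}h(x_i)\},\qquad\tilde b_i=E_h\{Q_h^{(i)}\tilde h(x_i)\}.$$
Expanding factor $i$, and using $Q=E_hQ_h^{(i)}+\theta s_ib_i$, gives
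$$E_h\{Q_hh(x_i)\}=\tfrac12\theta s_iQ+e_i,\qquad e_i=(1-\tfrac12\theta^2)b_i+\tfrac12\theta s_i\tilde b_i.\tag{5}$$

We show that the $e_i$ are small. For an independent copy $h^*$ of $h$, put $\kappa=E_x(hh^*)$ and $\tilde\kappa=E_x(\tilde h\tilde h^*)$. Both have mean zero because the phases are uniform. Also
$$E_0Q^2=E(1+\theta^2\kappa)^n,\quad E_0b_i^2=E\{\kappa(1+\theta^2\kappa)^{n-1}\},\quad E_0\tilde b_i^2=E\{\tilde\kappa(1+\theta^2\kappa)^{n-1}\}.$$

Let $S(\xi)=\prod_j(\sin\xi_j)/\xi_j$. Then $|\kappa|\le\{|S(\xi-\xi^*)|+|S(\xi+\xi^*)|\}/2$. The coordinates of $\xi\pm\xi^*$ are independent, with densities at most $1/(2A)$. Moreover $\int|(\sin t)/t|^q\,dt\le Cq^{-1/2}$ for $q\ge2$. The same reasoning applies to $\tilde\kappa$, so
$$\max(E|\kappa|^q,E|\tilde\kappa|^q)\le(C/A)^dq^{-d/2},\qquad q\ge2.$$
Expand the three powers above, using Hölder's inequality for the mixed moments. Each of $E_0(Q-1)^2$, $E_0b_i^2$ and $E_0\tilde b_i^2$ is then at most
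$$(C/A)^d\sum_{q\ge1}\frac{\lambda^q}{q!}\,q^{-d/2}.$$
The terms with $q\ge\sqrt d$ sum to at most $e^\lambda d^{-d/4}=1$. The other terms sum to at most $\sqrt d\,d^{2\sqrt d}\le C^d$. All three quantities are thus at most $\delta^d/n$, where $\delta=C/C_1$. Take $C_1$ large enough that $\delta\le1$.

It follows that $E_0|e|^2\le4\delta^d$. For large $n$, the event
$$\mathcal E=\{Q\ge1/2,\ \ n/4\le|\bar{\mathcal R}|<n,\ \ |e|^2\le16\delta^d\}$$
has $P_0$-probability at least $1/2$.

For any real loads with sum $|\bar{\mathcal R}|$, we have $\sum r_is_i=2|\bar{\mathcal R}|$. Because the rule is blind, $r$ can be taken outside $E_h$, and (5) gives
$$E_h\Big\{Q_h\sum_ir_ih(x_i)\Big\}=\theta Q|\bar{\mathcal R}|+r'e.$$
On $\mathcal E$ there are two cases. If $|r||e|\le\theta Q|\bar{\mathcal R}|/2$, the Cauchy–Schwarz inequality yields
$$E_h\Big[Q_h\Big\{\sum_i\frac{r_ih(x_i)}{A\sqrt d}\Big\}^2\Big]\ge\frac{\theta^2Q|\bar{\mathcal R}|^2}{4A^2d}\ge\frac{cn\log d}{A^2}.\tag{6}$$
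Otherwise,
$$Q|r|^2\ge c\lambda n\delta^{-d}.\tag{7}$$

The average over $h$ of $E(\sum r_iy_i)^2$ equals the $P_0$-expectation of the sum of the left sides of (6) and (7). It is therefore at least $cnA^{-2}\log d$. It is also at least $cn$, since $Q|r|^2\ge n/8$ on $\mathcal E$. This proves (ii) for $d_0=d$. For $d_0<d$, use this construction on the first $d_0$ coordinates and regard the others as random numbers available to the rule.

Under the hypothesis of (i), $E_0(Q|r|^2)\le(B+1)n$. If $C_1$ is large enough in terms of $B$, then (7) has $P_0$-probability at most $1/4$. Hence (6) has probability at least $1/4$, and
$$\sup_{\mathcal M_d}E(n\Delta^2)\ge cn^{-2/d}\log d.\tag{8}$$

*Step 2: an unknown link.* Now take $p(x)=1/2$. Let $x=(\sqrt d\,u,\tilde x)$, where $(u,\tilde x)$ is uniform on $[-1/2,1/2]^d$. Let $\zeta$ be uniform on $[-1/d,1/d]^{d-1}$, and put $t_\zeta(x)=u+\zeta'\tilde x$. For each $\zeta$, this index is uniform modulo 1, and its gradient in $x$ has length at most $\sqrt{2/d}$.

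Set $M=\lceil Ad\rceil$ and $\theta=(M/n)^{1/2}$, so that $\theta\le1$ for large $n$. Using the Fejér kernel $\Phi(t)=\{\sin(\pi Mt)/(M\sin\pi t)\}^2$, define
$$\psi_j(t)=\cos(4\pi Mt)\,\Phi(t-j/M),\qquad j=1,\dots,M.$$
The Fourier coefficients of $\Phi$ are $M^{-1}(1-|q|/M)^+$. Hence
$$\sum_j|\psi_j|\le1,\qquad\frac1{3M}\le\int_0^1\psi_j^2\le\frac1{2M},$$
and each $\psi_j$ has only frequencies $q$ with $M<|q|<3M$. Put
$$T_j=\sum_is_i\psi_j\{t_\zeta(x_i)\},\qquad f_\zeta(x)=\sum_j\tanh(\theta T_j)\,\psi_j\{t_\zeta(x)\}.$$
Then $|f_\zeta|\le1$. Bernstein's inequality for trigonometric polynomials bounds its derivative in $t_\zeta$ by $6\pi M$. Thus $\sqrt d\,f_\zeta/(27M)\in\mathcal F$.

Let $T_j^{(i)}$ and $f_\zeta^{(i)}$ be defined with unit $i$ omitted. Write
$$E_\zeta f_\zeta(x_i)=s_im_i+e_i,\qquad e_i=E_\zeta f_\zeta^{(i)}(x_i).$$
With $z_j=s_i\psi_j\{t_\zeta(x_i)\}$, this means that
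$$m_i=E_\zeta\sum_jz_j\big\{\tanh(\theta T_j^{(i)}+\theta z_j)-\tanh(\theta T_j^{(i)})\big\}.$$
Every summand is nonnegative, and $m_i\le\theta$. When $|\theta T_j^{(i)}|\le1$, summand $j$ is at least $\theta z_j^2\operatorname{sech}^2(2)$. For fixed $\zeta$, that event is independent of unit $i$, and it has probability at least $1/2$ by Chebyshev's inequality. Therefore $E(m_i\mid s_i)\ge c\theta$.

To bound $e_i$, condition on the other units. Let $b_q(\zeta)$ be the Fourier coefficients of the link of $f_\zeta^{(i)}$, so that $\sum_q|b_q(\zeta)|^2\le1$. Different frequencies are orthogonal in $u$. For each frequency that occurs, $q\zeta$ has constant density $\{d/(2|q|)\}^{d-1}\le A^{1-d}$ on its support. Plancherel's identity in $\tilde x$ gives
$$Ee_i^2\le A^{1-d}=\frac{A}{C_1^dn}\le\frac{\theta^2}{C_1^2}.$$

A donor rule has $r_is_i\ge0$ for all $i$, and $r_is_i=1$ on $\bar{\mathcal R}$. Hence, for large $n$ and for $C_1$ large in terms of $B$,
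$$E\sum_ir_iE_\zeta f_\zeta(x_i)\ge cn\theta-(E|r|^2E|e|^2)^{1/2}\ge cn\theta-\frac{\sqrt{B+1}}{C_1}n\theta\ge\frac{cn\theta}2.$$
It follows that $E\|r\|_{\mathcal F}\ge cn\theta\sqrt d/M\ge c(n/A)^{1/2}$, so $E(n\Delta^2)\ge cn^{-1/d}$. Together with (8), this proves (i). ■

**Proof of Corollary.** The order of $R(n,d)$ follows from Theorem 1 with $\alpha=0$ and Theorem 2(ii). If $d\le(1-\epsilon)d^*$, then for large $n$,
$$n^{-2/d}\log d\le(\log\log n)^{1-1/(1-\epsilon)}\to0.$$
If $d\ge(1+\epsilon)d^*$, take $d_0=\lfloor(1+\epsilon)d^*\rfloor$. Then
$$n^{-2/d_0}\log d_0=(\log\log n)^{1-1/(1+\epsilon)+o(1)}\to\infty.\qquad■$$

**Proof of Theorem 3.** Consider any blind donor rule with $\Delta\to_p0$ whose loads are bounded with probability tending to one. By Theorem 1, rule (2) is such a rule. For every integrable $\varphi$,
$$n^{-1}\sum_ir_i\varphi(x_i)\to_p0.\tag{9}$$
Indeed, (9) holds for trigonometric polynomials, which are finite sums of Lipschitz single index functions. These are dense in $L^1$ of the covariate law, and the $r_i$ are bounded. Taking $\varphi(x)=P(y\le t\mid x)$ proves (i), since the remaining noise has variance $O(1/n)$.

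Let $h$ be the piecewise linear function that agrees with $(1+t)^2$ at the integers. Then $p_ih(o_i)=v(x_i)$. For integer $k_i$,
$$(1+k_i)^2=h(o_i)+(2\lfloor o_i\rfloor+3)(k_i-o_i)+e_i,$$
where $e_i=(k_i-\lfloor o_i\rfloor)(k_i-\lfloor o_i\rfloor-1)\ge0$. Also $a_i(k_i-o_i)=r_i-(a_i/p_i-1)$. By (9) and the law of large numbers, for bounded $\varphi$,
$$\frac1n\sum_{\mathcal R}(1+k_i)^2\varphi(x_i)=E\{v(x)\varphi(x)\}+\frac1n\sum_{\mathcal R}e_i\varphi(x_i)+o_p(1).\tag{10}$$
Taking $\varphi=\sigma^2$ proves (iv).

Next, repeat the construction in the proof of Theorem 1 with a small fixed $\eta$. In the first rounding, take $b_i=2\lfloor k_i^0\rfloor+3$ in Lemma 2. This ensures that
$$\sum_{\mathcal R}(1+k_i^1)^2=\sum_{\mathcal R}h(k_i^0)+O(1).$$
The later adjustment changes only $O_p(\Psi)=o_p(n)$ loads, and no recipient is split because the weights equal one. The comparison assignment therefore satisfies
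$$n\Delta^2=O_p(\rho)=o_p(\alpha),\qquad n^{-1}\sum_{\mathcal R}(1+k_i)^2\le Ev(x)+C\eta+o_p(1),$$
where $C$ does not depend on $\eta$. Since $\eta$ is arbitrary, the minimiser of (2) has $n^{-1}\sum_{\mathcal R}(1+k_i)^2\le Ev(x)+o_p(1)$. Now (10) with $\varphi=1$ forces $n^{-1}\sum e_i\to_p0$. Applying (10) again gives
$$n^{-1}\sum_{\mathcal R}(1+k_i)^2\sigma^2(x_i)\to_pE\{v(x)\sigma^2(x)\}.\tag{11}$$

By Theorem 1, $\sqrt n\Delta\to_p0$. Hence
$$\sqrt n\{\hat Y_I/N-E(y)\}=\frac1{\sqrt n}\sum_{\mathcal S}\{E(y_i\mid x_i)-E(y)\}+\frac1{\sqrt n}\sum_{\mathcal R}(1+k_i)\varepsilon_i+o_p(1).\tag{12}$$
The first sum obeys the ordinary central limit theorem. Given the inputs of the rule, the second has independent terms with bounded coefficients. It satisfies Lindeberg's condition in probability because $E\varepsilon_i^2<\infty$, and its variance converges by (11). Conditioning in the characteristic function proves (ii).

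For (iii), put $t_n=t_0+z/\sqrt n$. Expansion (12) holds for $I(y\le t_n)$, because its remainder is at most $L\sqrt n\Delta$. Replacing $t_n$ by $t_0$ in the two sums changes them by terms of variance $O(|F(t_n)-F(t_0)|)$. Thus $\sqrt n\{\hat F_I(t_n)-F(t_n)\}\to_dN(0,V_0)$. The conclusion follows because $\hat F_I^{-1}(u)\le t_n$ exactly when $\hat F_I(t_n)\ge u$, and $\sqrt n\{F(t_n)-u\}\to zF'(t_0)$. ■

## 3. Numerical comparison

We compare the limiting variance in Theorem 3 with two benchmarks. The figures are evaluations of formulas, not simulation results.

The first benchmark is the efficiency bound without a regression model, in which $v$ is replaced by $1/p$ (Hahn, 1998). The excess $p\gamma(1-\gamma)$ is the cost of using whole donors.

The second is NNI on the true index, when the response probability and the variance depend on $x$ only through that index. Under the usual regularity conditions for scalar matching, its factor is $1/p+(1-p^2)/(2p)$; compare Abadie and Imbens (2006). For $p<1$,
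$$p\gamma(1-\gamma)\le1-p<\frac{1-p^2}{2p}.$$
In this case the blind rule has a smaller variance factor than NNI with $\beta$ known.

**Table 1.** Factor multiplying $\sigma^2(x)$ in the limiting variance.

| Response probability | Efficiency bound | Rule (2) | NNI on the true index |
|---|---|---|---|
| 0.8 | 1.250 | 1.400 | 1.475 |
| 0.7 | 1.429 | 1.600 | 1.793 |
| 0.6 | 1.667 | 1.800 | 2.200 |
| 0.5 | 2.000 | 2.000 | 2.750 |
| 0.4 | 2.500 | 2.600 | 3.550 |

If response varies strongly in directions unrelated to the item, NNI on the true index can have the smaller variance, because a blind rule must balance those directions too.

The results have some limitations. They concern marginal means and distributions, and an individual donor need not be close to its recipient. The constants have not been optimised, and no efficient algorithm for (2) is claimed. The location of the threshold refers to the scaling $|x|^2\le d$ with a fixed Lipschitz constant. Finally, Theorem 2 does not apply to rules that use the outcomes. It shows that, above the threshold, any donor rule with uniformly root-$n$ error must use them, as the method of Shao and Wang (2019) does.
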